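# Deep ReLU and threshold networks – exact VC dimension asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the VC dimension of fully connected feed forward neural networks (NN). Its order of growth is well understood, but its leading constant has remained unknown even for one hidden layer. We determine that constant. For $m_0$ inputs and hidden widths $m_1,\dots,m_L$, set $w_l=m_{l-1}m_l$. At any fixed depth, as all widths grow at arbitrary relative rates, the VC dimension of the ReLU network is
$$(1+o(1))\sum_{l=1}^L(w_1+\dots+w_l)\log_2m_l .$$
For threshold networks it is $(1+o(1))\sum_l w_l\log_2m_l$, even on Boolean inputs, provided that the largest width is subexponential in the smallest. With one hidden layer and real inputs this proviso is not needed, and a majority vote suffices at the output. The classical counting bounds are therefore asymptotically exact.

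**Index Terms: VC dimension; Deep ReLU networks; Threshold networks; Counting bounds.**

## 1 Introduction

How much a neural network can memorize is one of the oldest questions of machine learning theory. The standard distribution-free measure is the VC dimension, the largest number of inputs that the network can label in every possible way. Up to constant factors, it also governs the number of examples needed to learn with the network.

The usual upper bounds count the activation patterns that a network can produce [2,4,6,10]. Lower bounds come from special constructions [2,3,8,13]. The two agree in order in many regimes, but the constructions lose constant factors. For one hidden layer of threshold gates, Sakurai's 1993 bounds [13] leave a factor of two. For deep ReLU networks the gap is much larger.

These results do not tell us whether every bit counted by the upper bounds can be read at a single output. We show that, to leading order, it can.

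## 2 Mathematical preliminaries, related work, and contributions

Given widths $m_0,\dots,m_L$ and a componentwise activation $f$, consider
$$h^{(0)}=x\in\mathbb R^{m_0},\qquad h^{(l)}=f\big(W^{(l)}h^{(l-1)}+\theta^{(l)}\big)\in\mathbb R^{m_l},\quad l=1,\dots,L. \tag{1}$$
The network labels $x$ by $+1$ if an affine function of $h^{(L)}$ is positive, and by $-1$ otherwise. All weights and biases are free real parameters. The activation is either the ReLU, $f(z)=z^+=\max(z,0)$, or the threshold, $f(z)=\mathbb 1\{z>0\}$.

A set of inputs is *shattered* if each of its labelings is produced by some choice of parameters. We write $V_{\rm ReLU}$ and $V_{\rm thr}$ for the largest size of a shattered set, and $V^{0/1}_{\rm thr}$ when the set must lie in $\{0,1\}^{m_0}$. With $w_l=m_{l-1}m_l$, define
$$\Phi_{\rm ReLU}=\sum_{l=1}^L(w_1+\dots+w_l)\log m_l,\qquad \Phi_{\rm thr}=\sum_{l=1}^Lw_l\log m_l. \tag{2}$$

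Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $\mathbf e_i$ is a standard basis vector. We also set
$$\mu=\min_{0\le l\le L}m_l,\qquad M=\max_{0\le l\le L}m_l,\qquad \delta(x)=\frac{\log\log x}{\log x}.$$
The letter $C$ denotes absolute constants, and "large" means larger than an absolute constant.

### 2.1 Related prior work

⋆ *Counting bounds:* Cover [6], Mitchison and Durbin [10], and Baum and Haussler [4] bounded the capacity of threshold networks by multiplying the numbers of dichotomies of their gates. For one hidden layer this gives $(1+o(1))\log m_1$ points per weight. Bartlett, Maiorov and Meir [3] and Bartlett, Harvey, Liaw and Mehrabian [2] developed a layerwise version that covers ReLUs. Our upper bounds use their argument. The new results are the matching lower bounds.

⋆ *Threshold networks:* Maass [8] proved a lower bound of order $w\log w$ for networks with $w$ weights, Boolean inputs and at least two hidden layers. Building on circuit constructions of Nechiporuk and Lupanov, he encoded labels in permutations, an idea that we also use. He asked whether $O(w)$ is an upper bound for Boolean inputs and one hidden layer [9]. For real inputs, Sakurai [13,14] obtained superlinear lower bounds, which stay at least a factor of two below the counting bounds (see also [1, Ch. 6]). Csikós, Mustafa and Kupavskii [7] obtained the order $m_0m_1\log m_1$ for unions of $m_1$ halfspaces in every dimension $m_0\ge4$.

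⋆ *ReLU networks:* The lower bounds of [2,3] store many bits in each weight and extract them in later layers. This gives architectures of VC dimension at least $wL\log(w/L)/C$, against an upper bound $O(wL\log w)$ [2]. Shen, Yang and Zhang [15] gave order-optimal constructions of this kind in terms of width and depth. We use bit extraction too, implemented with Telgarsky's sawtooth compositions [16].

⋆ *Random inputs:* Statistical physics studies storage of random labels on random inputs. For the committee machine, which takes a majority vote of its hidden gates, replica computations predict order $\sqrt{\log m_1}$ points per weight [17]. Other activations are treated in [12]. Those works concern typical inputs, whereas the counting bounds and our results concern the best possible ones.

### 2.2 Our contributions

- For one hidden layer, both activations have VC dimension $(1+o(1))m_0m_1\log m_1$ as $\mu\to\infty$. The committee machine already attains this on inputs in general position, so the Mitchison–Durbin bound is tight (Theorem 1).
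- We prove $V_{\rm ReLU}=(1+o(1))\Phi_{\rm ReLU}$ whenever $\mu\to\infty$ and $L=\mu^{o(1)}$ (Theorem 2).
- If also $L\log M=o(\mu)$, then $V_{\rm thr}$ and $V^{0/1}_{\rm thr}$ are both $(1+o(1))\Phi_{\rm thr}$ (Theorem 3). The case $L=1$ answers Maass's question in the negative, with the exact constant.

Table 1 shows the outcome for equal widths.

**Table 1:** Limit of (VC dimension)$/(m^2\log m)$ for $m_0=\dots=m_L=m\to\infty$.

| Hidden layers | 1 | 2 | 3 | 4 | $L$ |
|---|---|---|---|---|---|
| Threshold, real or Boolean inputs | 1 | 2 | 3 | 4 | $L$ |
| ReLU, real inputs | 1 | 3 | 6 | 10 | $L(L+1)/2$ |

## 3 One-hidden-layer NN

We first describe the mechanism informally. Suppose that the weights from one input coordinate to $N$ threshold gates form a permutation of $1,\dots,N$, and that every gate compares its weight with a level $\alpha$. The number of gates strictly below the level does not depend on the permutation, so their total contribution is known and is cheap to cancel. Exactly one gate sits at the level. Small side inputs can tip it, and the output then reveals about $\log N$ bits of its identity. Every input coordinate can carry its own permutation.

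### 3.1 Matching the counting bound

> **Summary of the main steps**
>
> 1) Counting activation patterns
> 2) Turning labels into permutations
> 3) Turning permutations into weights
> 4) Reading the labels at the output

**1) Counting activation patterns.** We treat all depths at once. We use the following form of Warren's bound [1, Theorem 8.3]: if $g_1,\dots,g_K$ are real polynomials of degree at most $k$ in $p\le K$ variables, then the vector $(\mathbb 1\{g_j>0\})_{j\le K}$ takes at most $2(2eKk/p)^p$ values.

**Lemma 1.** *For large $\mu$ and either activation, the VC dimension $V$ and the corresponding $\Phi$ in (2) satisfy*
$$V\le\Big(1+C\,\frac{\log(L\log\mu)}{\log\mu}\Big)\Phi. \tag{3}$$

*Proof.* Regard the output as layer $L+1$, with $m_{L+1}=1$. Let $p_l$ be the number of parameters in layers $1,\dots,l$ for ReLUs, and in layer $l$ alone for thresholds. Set
$$U=\sum_{l=1}^{L+1}p_l,\qquad a=\frac1U\sum_{l=1}^{L+1}p_l\log m_l .$$
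Then $Ua\le(1+1/\mu)\Phi$. Since $p_{L+1}\le2p_L$, we have $a\ge(\log\mu)/3$. We may therefore assume $V\ge U$.

Take a shattered set of size $V$, and fix which gates in the layers before $l$ are active at each of its points. The $Vm_l$ preactivations of layer $l$ are then polynomials of degree at most $L+1$ in $p_l$ variables. Hence
$$2^V\le\prod_{l=1}^{L+1}2\big(2e(L+1)Vm_l/p_l\big)^{p_l}.$$
By concavity, $\sum_lp_l\log(U/p_l)\le U\log(L+1)$. Thus $X=V/U$ satisfies
$$X\le a+\log\big(4e(L+1)^2X\big).$$
Using $\log X\le1+X/2$ gives $X\le CLa$, and substituting back gives $X\le a+C\log(La)$. Since $\log(La)/a$ decreases for large $a$, (3) follows. ∎

**2) Turning labels into permutations.** We design a layer of $n$ gates with $d$ main input coordinates, called *rows*, and a few auxiliary ones, called *controls*. A large integer $B\le\sqrt n$ limits the number of controls. Set
$$n'=\frac n{\log^2n},\qquad t=\Big\lceil\frac{\log n'}{\log B}\Big\rceil,\qquad b=\big\lfloor (n')^{1/t}\big\rfloor,\qquad N=b^t,$$
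$$s=\Big\lfloor b-\frac b{\log b}\Big\rfloor,\qquad r=\lfloor\log b-3\log\log b\rfloor .$$
Let $R$ be the largest even integer with $RN\le n-4n/\log n$. Since $B\le n'$, these choices give
$$\sqrt B-1\le b\le B,\qquad \Big(1-\frac1b\Big)\log n'\le\log N\le\log n',\qquad RN\ge n-\frac{6n}{\log n}. \tag{4}$$

**Lemma 2.** *There is a table $P:[b]\times[s]\times[r]\to\{\pm1\}$ with the following property. For every $y:[s]\times[r]\to\{\pm1\}$ there is a permutation $\pi$ of $[b]$ such that*
$$P(v,\pi(v),j)=y(\pi(v),j)\qquad\text{whenever }\pi(v)\le s\text{ and }j\in[r].$$

*Proof.* Choose the entries of $P$ independently and uniformly, and put $\lambda=\log b$. Given $y$, join a slot $k\in[s]$ to a symbol $v\in[b]$ if $P(v,k,\cdot)=y(k,\cdot)$. A matching that covers all slots extends to the required permutation.

If some $y$ has no such matching, Hall's theorem gives $a\ge1$ slots whose neighbors lie in a set of $a-1$ symbols. There are at most $b^{3a}$ choices of these slots, their target strings, and this set. For a fixed choice, the other $b-a+1\ge b/\lambda$ symbols must all miss all $a$ slots. This has probability at most
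$$\exp(-a2^{-r}b/\lambda)\le e^{-a\lambda^2}.$$
The total failure probability is at most $\sum_{a\ge1}(2^{3\lambda}e^{-\lambda^2})^a<1$. ∎

Fix such a table. Divide $RN$ of the gates into $R$ *banks* of size $N$. A gate $u$ has a bank number $\rho(u)\in[R]$ and, within its bank, a name $(u_1,\dots,u_t)\in[b]^t$.

A *bit query* is a tuple
$$q=(i,\rho,k,\alpha,j)\in[d]\times[R]\times[t]\times[b]^t\times[r]\qquad\text{with }\alpha_k\le s .$$
By (4), the set $Q$ of bit queries satisfies
$$|Q|=dRN\,\frac sb\,tr\ \ge\ (1-C\delta(B))\,dn\log n. \tag{5}$$

The next lemma replaces a gate's name one digit at a time, as in a butterfly network. The bijection property in (i) is that of the digital nets of discrepancy theory [11].

**Lemma 3.** *For every $y:Q\to\{\pm1\}$ one can assign to each row $i$ and each bank gate $u$ digits $a_1,\dots,a_t\in[b]$ such that the addresses*
$$A_{i,k}(u)=(a_1,\dots,a_k,u_{k+1},\dots,u_t)$$
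*have the following properties.*

*(i) Each $A_{i,k}$ maps each bank bijectively onto $[b]^t$.*

*(ii) For $q=(i,\rho,k,\alpha,j)\in Q$, the gate $u$ of bank $\rho$ with $A_{i,k}(u)=\alpha$ satisfies $P(u_k,\alpha_k,j)=y(q)$.*

*Proof.* Fix a row and a bank, and use induction on $k$. The map $A_{i,0}$ gives the name of a gate, so it is a bijection.

Given $A_{i,k-1}$, group the gates whose addresses agree outside position $k$. Each group has $b$ gates, one for each value of $u_k$. The stage-$k$ queries whose addresses agree with the group outside position $k$ are indexed by $(\alpha_k,j)\in[s]\times[r]$. Apply Lemma 2 to their labels and set $a_k=\pi(u_k)$. This permutes the addresses within each group, which preserves (i), and it gives (ii) at stage $k$. ∎

We call this *routing* the labels $y$. The gate in (ii) is the gate *selected* by $q$.

**3) Turning permutations into weights.** For $c\in[s]\times[r]$ define $\psi_c(v)=vP(v,c)$. This map is injective on $[b]$. Its values are nonzero integers, and their signs are the table entries.

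Let $\varepsilon>0$ be small and set $H=\varepsilon^{-3t-3}$. In expressions $O(\varepsilon^{\,\cdot})$ below, the constants may depend on $n$, but not on $\varepsilon$ or the labels. The weight from row $i$ to a bank gate $u$ is
$$\omega_{u,i}=-\sum_{p=1}^t\varepsilon^{3p}a_p, \tag{6}$$
with the digits from Lemma 3. The gate also has $sr+3$ control weights, which do not depend on the labels:
$$1,\qquad \rho(u),\qquad \rho(u)^2,\qquad \Psi_c(u)=\sum_{p=1}^tH^p\psi_c(u_p)\quad(c\in[s]\times[r]).$$

For a query $q=(i,\rho,k,\alpha,j)$, put $c=(\alpha_k,j)$ and feed $\mathbf e_i$ to the rows. Given any $\beta>0$, the controls can be set, independently of the labels, so that the preactivation of $u$ is
$$z_u=\omega_{u,i}+\sum_{p\le k}\varepsilon^{3p}\alpha_p+\varepsilon^{3k+2}H^{-k}\Big(\Psi_c(u)-\sum_{p>k}H^p\psi_c(\alpha_p)\Big)-\beta(\rho(u)-\rho)^2 .$$

**Lemma 4.** *For all sufficiently small $\varepsilon$,*
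$$z_u=\Delta\big(A_{i,k}(u)\big)-\beta(\rho(u)-\rho)^2+\varepsilon^{3k+2}\psi_c(u_k)+O(\varepsilon^{3k+3}). \tag{7}$$
*The function $\Delta:[b]^t\to\mathbb R$ depends on $(k,\alpha,j)$, but not on $i$, $\rho$ or the labels. It satisfies $\Delta(\alpha)=0$, and $|\Delta(\alpha')|\ge\varepsilon^{3k}/2$ for $\alpha'\ne\alpha$.*

*Proof.* Take
$$\Delta(\alpha')=\sum_{p\le k}\varepsilon^{3p}(\alpha_p-\alpha'_p)+\varepsilon^{3k+2}\sum_{p>k}H^{p-k}\big(\psi_c(\alpha'_p)-\psi_c(\alpha_p)\big).$$
The remainder in (7) is then
$$-\sum_{p>k}\varepsilon^{3p}a_p+\varepsilon^{3k+2}\sum_{p<k}H^{p-k}\psi_c(u_p)=O(\varepsilon^{3k+3}).$$
The $t$ terms of $\Delta(\alpha')$ are bounded integer multiples of distinct powers of $\varepsilon$, all with exponent at most $3k$. If $\alpha'\ne\alpha$, injectivity of $\psi_c$ shows that some coefficient is nonzero. The nonzero term with the smallest exponent dominates as $\varepsilon\to0$. ∎

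**4) Reading the labels at the output.** For thresholds, take $\beta$ so large that all gates outside bank $\rho$ have $z_u<0$, whatever the labels. By Lemmas 3 and 4, no $z_u$ vanishes and
$$\#\{u:z_u>0\}=K_q+\mathbb 1\{y(q)=1\},\qquad K_q=\#\{\alpha':\Delta(\alpha')>0\}\le N-1. \tag{8}$$
The integer $K_q$ does not depend on the labels.

ReLUs need more care. Every active gate passes on its small term $\varepsilon^{3k+2}\psi_c(u_k)$, and these terms mask the selected gate. We arrange that queries to different banks see the same masking term, so that one correction serves all $R$ banks. For use in Section 4, we also store a real number in each weight.

Let
$$\sigma=\big(\tfrac12,-1,1,-1,1,\dots\big)\in\mathbb R^n. \tag{9}$$

**Lemma 5.** *There are a matrix $G$ with $n$ rows and at most $B^2$ columns, a number $\kappa>0$, and a set $Q'$ of "real queries" with $|Q'|\ge(1-C\delta(B))dn$, for which the following holds. Each $q\in Q\cup Q'$ has a fixed row $i_q$, control vector $\xi_q$, and offset $o_q$. For all $y\in\{\pm1\}^Q$ and $Y\in[0,1]^{Q'}$ there is $\Omega\in\mathbb R^{n\times d}$ such that*
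$$F(q)=\big\langle\sigma,(\Omega\mathbf e_{i_q}+G\xi_q)^+\big\rangle-o_q$$
*satisfies $y(q)F(q)>0$ on $Q$ and $F(q)=\kappa Y(q)$ on $Q'$.*

*Proof.* Place bank $\rho$ on coordinates where $\sigma_u=(-1)^\rho$. At least $(n-2-RN)/2\ge n/\log n$ coordinates with $\sigma_u=1$ remain.

Number the triples $g=(k,\alpha,j)$ by consecutive integers. There are at most $tNr\le N\log N\le n/\log n$ of them, so we can give each one a *correction gate* with $\sigma_u=1$. Correction gate $g$ has weights $1,g,g^2$ on three new controls. All weights not specified are zero. The total number of controls is $sr+6\le B^2$.

*Bit queries.* Route the labels $(-1)^\rho y(q)$, and use $\beta=\varepsilon^{3k+1}$ for stage-$k$ queries. By (7), a bank gate whose address differs from $\alpha$ is active exactly when it belongs to
$$\mathcal A=\{u:\Delta(A_{i,k}(u))>0\}.$$
A gate with address $\alpha$ outside bank $\rho$ is inactive. If $u^*$ is the selected gate, the banks therefore contribute
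$$\sum_{u\in\mathcal A}\sigma_u\Big[\Delta(A_{i,k}(u))-\beta(\rho(u)-\rho)^2\Big]+\varepsilon^{3k+2}\Big(E(i,g)+(-1)^\rho\,\psi_c(u_k^*)^+\Big)+O(\varepsilon^{3k+3}), \tag{10}$$
where $E(i,g)=\sum_{u\in\mathcal A}\sigma_u\psi_c(u_k)$.

By Lemma 3(i), the first sum in (10) does not depend on the labels. Call it $o_q'$. The quantity $E(i,g)$ does depend on the labels, but it does not depend on the queried bank $\rho$. Also $|E(i,g)|\le nb$.

Give correction gate $g$ the weight $\varepsilon^{3k+2}(nb-E(i,g))\in[0,1)$ on row $i$. At a query with triple $g$, let the new controls add $-(g'-g)^2$ to correction gate $g'$. Gate $g$ then outputs its row weight, and the other correction gates output zero. With $o_q=o'_q+\varepsilon^{3k+2}(nb+(-1)^\rho/2)$ we obtain
$$F(q)=(-1)^\rho\varepsilon^{3k+2}\Big(\psi_c(u_k^*)^+-\tfrac12\Big)+O(\varepsilon^{3k+3}). \tag{11}$$
Since $\psi_c(u_k^*)$ is a nonzero integer of sign $(-1)^\rho y(q)$, the sign of (11) is $y(q)$ for small $\varepsilon$.

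*Real queries.* Let $Q'=[d]\times[R]\times[N]$, which has the required size by (4). Since $A_{i,t}$ is a bijection, the numbers $-\omega_{u,i}$ in any row and bank form the same set
$$0<\tau_1<\dots<\tau_N<\tfrac12 .$$
Its gaps are at least $\varepsilon^{3t}/2$. Put $\kappa=\varepsilon^{3t+3}$ and $Y(i,\rho,0)=0$. In row $i$ and bank $\rho$, replace the weight $-\tau_\nu$ by
$$-\tau_\nu+(-1)^\rho\kappa\big(Y(i,\rho,\nu)-Y(i,\rho,\nu-1)\big).$$
The change is absorbed by the remainder in (7), uniformly in $Y$, so (11) still holds.

At the query $q=(i,\rho,\nu)$, let the controls add $\tau_\nu+\varepsilon^{3t}/4-(\rho(u)-\rho)^2$ to each bank gate and $-1$ to each correction gate. The active gates are exactly those of bank $\rho$ that correspond to $\tau_1,\dots,\tau_\nu$. Their perturbations telescope, and the weighted sum equals
$$(-1)^\rho\sum_{\nu'\le\nu}\big(\tau_\nu+\varepsilon^{3t}/4-\tau_{\nu'}\big)+\kappa Y(q).$$
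Take the first term as $o_q$. ∎

**Theorem 1.** *For $L=1$ and either activation, the VC dimension is*
$$\big(1+O(\delta(\mu))\big)\,m_0m_1\log m_1\qquad(\mu\to\infty).$$
*For odd $m_1$, a set of this size in general position is shattered by the committee machines $x\mapsto\operatorname{sign}\sum_{u=1}^{m_1}\operatorname{sign}\langle W_u,x\rangle$.*

*Proof.* The upper bounds are Lemma 1. For the lower bounds take $B=\lfloor\mu^{1/4}\rfloor$ and $d=m_0-B^2-2$.

For ReLUs, use Lemma 5 with $n=m_1-2$ and the inputs $(\mathbf e_{i_q},\xi_q,o_q)$ for $q\in Q$, padded with zeros. Two extra gates compute $o_q^+$ and $(-o_q)^+$, so the output can equal $F(q)$. Every labeling is realized, which in particular shows that these inputs are distinct. Their number is given by (5).

For thresholds, discard a gate if necessary so that $n=m_1$ is odd. Route the labels $(-1)^\rho y(q)$, and let bank gate $u$ cast the vote $\operatorname{sign}((-1)^{\rho(u)}z_u)$. Since $R$ is even, (8) shows that these votes sum to
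$$(-1)^\rho(2K_q+1)+y(q).$$
The number $n''=n-RN$ of remaining gates is odd and at least $2N$. Use the two spare input coordinates for the constant $1$ and a half-integer $\zeta_q$, and let the $v$th remaining gate vote $\operatorname{sign}(\zeta_q-v)$. By the choice of $\zeta_q$, these votes can sum to any odd integer in $[-n'',n'']$. Choose the sum $-(-1)^\rho(2K_q+1)$, which does not depend on the labels. The total vote is then $y(q)$.

No preactivation vanishes, so on these inputs the committee is a threshold network of the form (1). Shattering is certified by finitely many strict inequalities, so it survives a small perturbation of the inputs into general position. ∎

## 4 Multi-layer ReLU NN

To attain $\Phi_{\rm ReLU}$, a weight in layer $l$ must supply about $\log m_l+\dots+\log m_L$ bits. The bit queries give the first term. Later layers will extract the rest from the real queries. Almost all gates of a layer must therefore both store their own data and decode the data of earlier layers. We place these two tasks at different scales.

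### 4.1 Extracting bits

Let $T(z)=\operatorname{dist}(z,2\mathbb Z)$ be the triangle wave.

**Lemma 6.** *(i) For every positive integer $n$, $T(nT(z))=T(nz)$.*

*(ii) For $z\in[0,1]$ and $\sigma$ as in (9), $\sum_{u=1}^n\sigma_u\big(z-\frac{u-1}n\big)^+=\frac{T(nz)}{2n}$.*

*(iii) For any signs $y_0,\dots,y_k$ there is $Y\in[0,1]$ with $y_j\big(T(2^jY)-\frac12\big)>0$ for $0\le j\le k$.*

*Proof.* Part (i) holds because $T(z)\in\pm z+2\mathbb Z$. In (ii), both sides vanish at zero and have slopes $\frac12,-\frac12,\frac12,\dots$ on successive intervals of length $1/n$.

For (iii), set $Y_k=\frac12+\frac{y_k}4$. Going backwards, set $Y_{j-1}=Y_j/2$ if $y_{j-1}=-1$, and $Y_{j-1}=1-Y_j/2$ otherwise. Then $Y_j\in(0,1)$, the sign of $Y_j-\frac12$ is $y_j$, and $T(2Y_{j-1})=Y_j$. By (i), $Y=Y_0$ works. ∎

### 4.2 $L$-layer ReLU NN

**Theorem 2.** *For large $\mu$ and $L\le\mu^{1/4}$,*
$$\big(1-C\delta(\mu)\big)\Phi_{\rm ReLU}\le V_{\rm ReLU}\le\Big(1+C\,\frac{\log(L\log\mu)}{\log\mu}\Big)\Phi_{\rm ReLU}.$$

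*Proof.* By Lemma 1, only the lower bound remains.

**1) The network.** Let $B=\lfloor\mu^{1/4}\rfloor$ and $J=2(L+1)(B^2+3)=O(\mu^{3/4})$. Reserve $J$ coordinates in the input and in every hidden layer, and let them copy their nonnegative values forward. A real number can be carried as its positive and negative parts. An input can thus deliver $B^2+3$ freely chosen real controls to each layer, including the output.

The other $n_l=m_l-J$ coordinates of layer $l$ are *working* coordinates, and $h^{(l)}$ now denotes only these. For each $l\in[L]$, apply Lemma 5 with $d=n_{l-1}$ and $n=n_l$, and mark the resulting objects with the index $l$. Put $S_0=0$ and $S_l=\langle\sigma^{(l)},h^{(l)}\rangle$, and define
$$h^{(l)}_u=\Big(S_{l-1}+\varphi_l(u)+\eta_l\big(\Omega_lh^{(l-1)}+G_l\xi_l\big)_u\Big)^+,\qquad u\in[n_l]. \tag{12}$$
Here $\xi_l$ is a vector of controls, and $\varphi_l$ is a polynomial of degree at most two whose coefficients are three more controls. The constants $\eta_l>0$ are chosen in step 4. The output is $S_L-\theta$, where $\theta$ is a control. Since $S_{l-1}$ is linear in $h^{(l-1)}$, this network has the form (1).

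**2) Test points for layer $l$.** Take a query $q\in Q_l\cup Q_l'$ with row $i$, and a gain $\lambda>0$.

We first arrange that $h^{(l-1)}=\lambda\mathbf e_i$. For $l=1$ this is the working input. For $l>1$, set the working input and all controls of the layers before $l$ to zero, except for $\varphi_{l-1}(u)=\lambda(1-(u-i)^2)$. This works regardless of the earlier $\Omega$'s and $\eta$'s.

At layer $l$, let $\varphi_l$ cancel the known constant $S_{l-1}$, and put $\xi_l=\lambda\xi_q$. By homogeneity,
$$S_l=\lambda\eta_l\big(F_l(q)+o_q\big). \tag{13}$$

Let $\Pi_l=n_{l+1}\cdots n_L$, with $\Pi_L=1$. Each bit query gives one test point. Each real query gives test points indexed by $j=0,\dots,\lfloor\log\Pi_l\rfloor$. Given a labeling of all these points, choose each $Y(q)$ by Lemma 6(iii), and then $\Omega_l$ by Lemma 5. Only finitely many matrices $\Omega_l$ arise. We choose the gains as follows.

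- For the $j$th point of a real query, take $\lambda=2^j/(\kappa_l\Pi_l)$ and put $z=2^jY(q)/\Pi_l$.
- For a bit query, take $\lambda$ so small that $\lambda\Pi_l|F_l(q)|<\frac12$ for all labelings, and put $z=\frac1{2\Pi_l}+\lambda F_l(q)$.

In both cases (13) takes the form
$$S_l=o+\gamma z,\qquad z\in[0,1], \tag{14}$$
where $o$ and $\gamma=\eta_l$ do not depend on the labeling. Moreover, $T(\Pi_lz)-\frac12$ is nonzero and its sign is the label of the test point.

**3) Decoding.** Suppose for the moment that $\eta_{l+1}=\dots=\eta_L=0$. Given (14), set
$$\xi_{l+1}=0,\qquad \varphi_{l+1}(u)=-o-\gamma\,\frac{u-1}{n_{l+1}} .$$
Lemma 6(ii) gives $S_{l+1}=\gamma T(n_{l+1}z)/(2n_{l+1})$. This again has the form (14), with $T(n_{l+1}z)$ in place of $z$. Repeating the step and using Lemma 6(i), we reach $S_L=\gamma'T(\Pi_lz)$, where $\gamma'>0$ does not depend on the labeling. Set $\theta=\gamma'/2$. If $l=L$, there is nothing to decode and we set $\theta=o+\gamma/2$.

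This fixes all coordinates of the test points for layer $l$. They depend on $\eta_l$, but not on the other $\eta$'s or the labeling. At each of them the output is nonzero and has the required sign.

**4) Choosing the scales.** For fixed $\eta_l>0$, the outputs at these points are continuous in $(\eta_{l+1},\dots,\eta_L)$. There are finitely many points and labelings. Hence there is $\bar\eta_l>0$ such that all signs remain correct when $0\le\eta_{l+1},\dots,\eta_L\le\bar\eta_l$. Take $\eta_1=1$ and, successively, $\eta_{l+1}=\min(\bar\eta_1,\dots,\bar\eta_l)$.

The test points of all layers are now shattered together. Their number is at least
$$\sum_{l=1}^L\big(|Q_l|+|Q'_l|\log\Pi_l\big)\ge(1-C\delta(B))\sum_{l=1}^Ln_{l-1}n_l\sum_{l'=l}^L\log n_{l'} .$$
Since $n_l\ge(1-C\mu^{-1/4})m_l$ and $\delta(B)\le C\delta(\mu)$, exchanging the sums completes the proof. ∎

## 5 Boolean inputs and multi-layer threshold NN

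Threshold gates cannot pass real controls to later layers. We therefore need a version of (8) with Boolean controls.

### 5.1 Boolean controls

**Lemma 7.** *Let $d,n,B$ and $Q$ be as in Section 3. There are vectors $\xi_q\in\{0,1\}^D$ with $D\le4B\log n$, integers $0\le K_q<n$, and a matrix $G$ with the following property. For every $y:Q\to\{\pm1\}$ there is $\Omega$ such that, for all $q\in Q$, the vector $\Omega\mathbf e_{i_q}+G\xi_q$ has exactly $K_q+\mathbb 1\{y(q)=1\}$ positive entries.*

*Proof.* Route $y$ and use the weights (6). Give gates outside the banks zero weights. For $q=(i,\rho,k,\alpha,j)$, let $\xi_q$ consist of:

- for each $p\in[t]$, a one-hot code of the pair $(\alpha_p,\mathbb 1\{p\le k\})$;
- a one-hot code of $(k,\alpha_k,j)$;
- a binary code of $\rho$, together with its complement.

This takes $2bt+tsr+2\lceil\log R\rceil\le4B\log n$ bits. Let $\operatorname{Ham}$ denote the Hamming distance between binary codes. For each bank gate $u$, everything after the first term in
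$$z_u=\omega_{u,i}+\sum_{p\le k}\varepsilon^{3p}\alpha_p+\sum_{p>k}\varepsilon^{-p}(\alpha_p-u_p)+\varepsilon^{3k+2}P(u_k,\alpha_k,j)-\beta\operatorname{Ham}(\rho(u),\rho)$$
is a linear function of $\xi_q$. This defines $G$. In bank $\rho$,
$$z_u=\Delta(A_{i,k}(u))+\varepsilon^{3k+2}P(u_k,\alpha_k,j)+O(\varepsilon^{3k+3}),$$
where now
$$\Delta(\alpha')=\sum_{p\le k}\varepsilon^{3p}(\alpha_p-\alpha'_p)+\sum_{p>k}\varepsilon^{-p}(\alpha_p-\alpha'_p).$$
As in Lemma 4, $\Delta(\alpha)=0$ and $|\Delta(\alpha')|\ge\varepsilon^{3k}/2$ for $\alpha'\ne\alpha$, once $\varepsilon$ is small. Take $\beta$ large enough to switch off the other banks. Lemma 3 then gives the claim with $K_q=\#\{\alpha':\Delta(\alpha')>0\}$. ∎

### 5.2 $L$-layer threshold NN

**Theorem 3.** *If $\Lambda=\mu/(L\log M)$ is large, then*
$$\big(1-C\delta(\Lambda)\big)\Phi_{\rm thr}\le V_{\rm thr}^{0/1}\le V_{\rm thr}\le\Big(1+C\,\frac{\log(L\log\mu)}{\log\mu}\Big)\Phi_{\rm thr}.$$

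*Proof.* The second inequality is immediate and the third is Lemma 1. For the first, let $B=\lfloor\sqrt\Lambda\rfloor$ and reserve
$$J=5LB\lceil\log M\rceil+1=O(\mu/\sqrt\Lambda)$$
coordinates in each layer. One is an *answer bit* $\chi_l$, with $\chi_1=0$. The others copy Boolean controls forward from the input. This leaves $n_l=m_l-J$ working coordinates $h^{(l)}$.

Apply Lemma 7 to layer $l$ with $d=n_{l-1}$ and $n=n_l$. The controls of this layer consist of the vector $\xi_l$ from that lemma, a selector block, and the binary expansion of an integer $K_l\in[0,n_l]$. The selector block is either all zero, or holds a $1$, a binary code of some $i\in[n_l]$, and its complement. In the first case it adds nothing to the preactivations. In the second it adds $\frac12-\operatorname{Ham}(u,i)$ to working gate $u$. Both are given by the same linear function of the block. Altogether the layer uses at most $5B\lceil\log M\rceil$ control bits.

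The working preactivations are $\Omega_lh^{(l-1)}+G_l\xi_l$ plus the selector term. The answer bits follow the rule
$$\chi_{l+1}=\mathbb 1\Big\{\sum_uh_u^{(l)}-K_l+(n_l+1)\chi_l>\tfrac12\Big\},$$
and $\chi_{L+1}$ is the output. Note that $K_l=n_l$ forces $\chi_{l+1}=\chi_l$.

For a query $q$ of layer $l$, we first arrange that $h^{(l-1)}=\mathbf e_{i_q}$. If $l=1$, this is the working input. If $l>1$, take a zero working input and put $i_q$ in the selector block of layer $l-1$. Set $\xi_l=\xi_q$ and $K_l=K_q$. Set $K_{l'}=n_{l'}$ for $l'\ne l$, and set all other controls to zero.

Then $\chi_l=0$, and Lemma 7 gives $\chi_{l+1}=\mathbb 1\{y(q)=1\}$. This bit is copied to the output. The labels of each layer's queries are thus determined by that layer's matrix $\Omega_l$ alone, and all $\sum_l|Q_l|$ Boolean points are shattered. The bound follows from (5) and $n_l\ge(1-C\Lambda^{-1/2})m_l$. ∎

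For $L=1$ and $m_0=m_1$, a network with $w$ weights therefore has VC dimension $(\frac12+o(1))w\log w$ on Boolean inputs. Some restriction on $M$ in Theorem 3 is unavoidable, since $V^{0/1}_{\rm thr}\le2^{m_0}$.

## 6 Conclusion

We determined the leading term of the VC dimension of wide fully connected networks. In a threshold network, a weight entering layer $l$ contributes $\log m_l$ shattered points. In a ReLU network it contributes $\log m_l+\dots+\log m_L$. The two activations are thus equivalent to leading order with one hidden layer, and differ by the factor $(L+1)/2$ when all widths are equal.

Our bounds match when all widths grow and $L=\mu^{o(1)}$. They do not give the constant at a fixed input dimension, and they do not close the logarithmic gap of [2] for very deep, narrow networks. The constructions also use weights of widely different magnitudes, so the corresponding constants under margin or precision constraints remain to be found.

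## References

[1] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[2] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.*, 20, 2019.

[3] P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

[4] E. B. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, 1, 1989.

[5] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968. (Original source of the sign-pattern bound quoted from [1].)

[6] T. M. Cover. Capacity problems for linear machines. In *Pattern Recognition*, Thompson, 1968.

[7] M. Csikós, N. H. Mustafa, and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *J. Mach. Learn. Res.*, 20, 2019.

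[8] W. Maass. Neural nets with superlinear VC-dimension. *Neural Computation*, 6, 1994.

[9] W. Maass. Perspectives of current research about the complexity of learning on neural nets. In *Theoretical Advances in Neural Computation and Learning*, Kluwer, 1994.

[10] G. J. Mitchison and R. M. Durbin. Bounds on the learning capacity of some multi-layer networks. *Biological Cybernetics*, 60, 1989.

[11] H. Niederreiter. Point sets and sequences with small discrepancy. *Monatsh. Math.*, 104, 1987.

[12] S. Nishiyama and M. Ohzeki. Solution space and storage capacity of fully connected two-layer neural networks with generic activation functions. arXiv:2404.13404, 2024.

[13] A. Sakurai. Tighter bounds of the VC-dimension of three-layer networks. In *Proc. World Congress on Neural Networks*, 1993.

[14] A. Sakurai. On the VC-dimension of depth four threshold circuits and the complexity of Boolean-valued functions. *Theoret. Comput. Sci.*, 137, 1995.

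[15] Z. Shen, H. Yang, and S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.*, 157, 2022.

[16] M. Telgarsky. Benefits of depth in neural networks. In *Proc. COLT*, 2016.

[17] Y. Xiong, C. Kwon, and J.-H. Oh. The storage capacity of a fully-connected committee machine. In *Advances in Neural Information Processing Systems 10*, 1997.
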